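\documentclass[11pt]{amsart}
\usepackage{times,amssymb,amsmath}
\newcommand\nc\newcommand
\nc\cA{{\mathcal A}}\nc\cC{{\mathcal C}}\nc\cX{{\mathcal X}}\nc\cY{{\mathcal Y}}
\nc\bfa{{\boldsymbol a}}\nc\bfb{{\boldsymbol b}}\nc\bfu{{\boldsymbol u}}
\nc\bfx{{\boldsymbol x}}\nc\bfy{{\boldsymbol y}}
\nc\avg{{\mathbb E}}\nc\KL{\mathrm{KL}}
\nc\ip[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\title{Optimal Distance Conditions for Almost Disjunct Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
A binary matrix with $N$ columns is \emph{$(t,\epsilon)$-disjunct} if the union of $t$ random columns contains another column with probability at most $\epsilon$. Such matrices are non-adaptive group testing schemes. Mazumdar showed that the property follows from the \emph{minimum distance} and the \emph{average distance} of the columns, viewed as a constant weight code. We determine how much distance is needed.

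Suppose that every column meets the others, on average, in at most a $1/(\beta t)$ fraction of its support, for a constant $\beta>1$, and meets none of them in more than a $1/s$ fraction. The best earlier condition asks for $s$ of order $\min\{t,\ln(N/\epsilon)\}$. We prove that $s$ of order
$$\min\Big\{t,\ \sqrt{\ell\ln(et/\ell)}+\ln(1/\epsilon)\Big\},\qquad \ell=\min\{t,\ln N\},$$
is enough for every code. For large $t$, $N\ge t^{3/2}$ and $\epsilon\le1/2$, we construct codes showing that no smaller order is enough. In particular, for constant $\epsilon$ and $N\ge e^t$ the threshold is $\sqrt t$, however large $N$ is. In that range, the least number of tests that can be certified from $N$ and the two relative distances, among codes with average overlap at most $1/t$, is $\Theta(t^{3/2}\ln N/\ln t)$.
\end{abstract}
\maketitle

\section{Introduction}
In non-adaptive group testing, $t$ defective items have to be found among $N$ items by $M$ pooled tests that are fixed in advance. The tests are the rows of an $M\times N$ binary matrix, and the outcome is the union of the defective columns. The simplest decoder reports every column that this union contains. If it must always be right, then $\Omega(t^2\log N/\log t)$ tests are needed when $N$ is large compared with $t$ \cite{DR}. If the defective set is random and a small probability of error is allowed, then $O(t\log N)$ tests are enough. Matrices for the second setting are called \emph{almost disjunct}, or weakly separated designs \cite{Mal,Z,MRY}.

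Coding theory gives a way to certify a matrix by looking only at pairs of columns. Kautz and Singleton \cite{KS} observed that if the columns have equal weight and any two share at most a $1/s$ fraction of it, then $s>t$ rules out all errors. Porat and Rothschild \cite{PR} combined this with codes on the Gilbert--Varshamov bound to get an explicit scheme with $O(t^2\log N)$ tests.

Mazumdar \cite{M11} added a second parameter, the average distance. Suppose that the average overlap is at most $1/(\beta t)$, with $\beta>1$ fixed. It is shown in \cite{M11} that $s$ of order $\sqrt{t\ln(N/\epsilon)}$ gives error probability at most $\epsilon$, and this leads to schemes whose size grows as $t^{3/2}$. The sequel \cite{M16} lowers the requirement to order $\ln(N/\epsilon)$, and the number of tests to $O(t\ln N\ln(N/\epsilon)/\ln t)$. To our knowledge this is the best published criterion in terms of the two distances.

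Later work uses more information about the code. Barg and Mazumdar \cite{BM} use the dual distance. Inan, Kairouz, Wootters and \"Ozg\"ur \cite{IKWO} show that Reed--Solomon codes achieve $O(t\log N)$ tests for $t=\Omega(\log^2N)$, and Tran and Scarlett \cite{TS} improve the constant. These results do not say what the two distances imply for an arbitrary code, which is the question we answer here.

\subsection{Results}
Throughout, $N>t\ge2$ and
\begin{equation}\label{eq:s0}
\ell=\min\{t,\ln N\},\qquad L=\ln\frac{et}{\ell},\qquad s_0=\sqrt{\ell L}.
\end{equation}
Thus $s_0$ has order $\sqrt{\ln N\ln t}$ when $\ln N\le t^{0.99}$, and $s_0=\sqrt t$ when $\ln N\ge t$.

Our main result, Theorem~\ref{thm:main}, says that for fixed $\beta>1$ every code with $s\ge Cs_0$ has error probability at most $e^{-cs}$. The criteria of \cite{M11,M16} come from a union bound over the $N$ columns, and so they deteriorate without limit as $N$ grows. Ours stops depending on $N$ at $N=e^t$. For fixed $\epsilon$ it improves on both \cite{KS} and \cite{M16} by an unbounded factor whenever $t\to\infty$ and $\ln N/\ln t\to\infty$.

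Theorem~\ref{thm:bad} shows that this is the end of the method. For $N\ge t^{3/2}$ and $s$ below a small multiple of $s_0$, we construct codes that fail on more than $99\%$ of the defective sets. A simpler example shows that $e^{-cs}$ is also of the right form. Together these results give the required $s$ up to a constant factor (Corollary~\ref{cor:s}).

They also give the least number of tests that the two relative distances can certify, among codes of average overlap at most $1/t$. For large $t$, $N\ge t^{3/2}$ and $1/t\le\epsilon\le1/2$, it is (Corollary~\ref{cor:M})
$$
\Theta\Big(ts_0\frac{\ln N}{\ln t}\Big)=
\begin{cases}
\Theta\big(t\ln^{3/2}N/\sqrt{\ln t}\big)&\text{if }\ln N\le t^{0.99},\\
\Theta\big(t^{3/2}\ln N/\ln t\big)&\text{if }\ln N\ge t.
\end{cases}
$$
So for very large $N$, the exponent $3/2$ of \cite{M11} is the true exponent of the distance method. This is a limit on the criterion, and particular codes can do better. We include a short proof that linear outer codes do (Proposition~\ref{prop:lin}).

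The proof of Theorem~\ref{thm:main} replaces each column by an average of many columns, which has small Euclidean norm, and shows that the replacement is accurate enough to survive a union bound. It borrows three ideas. Decompositions of a measure into concentrated pieces appear in work of Austin \cite{A} and Eldan \cite{E}. The passage from entropy inequalities to subgaussian bounds is that of Bobkov and G\"otze \cite{BG}. We decouple two columns by revealing a random part of their intersection, in the manner of the Edwards--Sokal coupling \cite{ES} and of correlation rounding \cite{RT}. The forms that we need are proved here.

Section~\ref{sec:def} contains the definitions and the main theorem, which is proved in Section~\ref{sec:proof}. The examples and the corollaries are in Section~\ref{sec:con}. Three lemmas are proved in the appendices.

\section{Disjunct Matrices}\label{sec:def}
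\subsection{Almost disjunct matrices and constant weight codes}
Let $\cC$ be a binary code with $N$ words of length $M$ and weight $w$. Its words are the columns of the test matrix, and we identify them with their supports. A set of words \emph{covers} a word if its union contains that word.

\begin{definition}
Let $P_t(\cC)$ be the probability that a uniformly random $t$-subset $S$ of $\cC$ covers a word of $\cC\setminus S$. The code is $(t,\epsilon)$-disjunct if $P_t(\cC)\le\epsilon$.
\end{definition}

This is the type-1 property of \cite{M11}, the one that gives a group testing scheme. As in \cite{M11}, let $d$ be the minimum distance and let
$$D=\frac1{N-1}\min_{\bfx\in\cC}\sum_{\bfy\ne\bfx}d_H(\bfx,\bfy)$$
be the average distance.

\begin{definition}
For real $s\ge1$ and $q>0$, we call $\cC$ an $(s,q)$-code if $w-d/2\le w/s$ and $w-D/2\le w/q$.
\end{definition}

That is, $|\bfx\cap\bfy|/w\le1/s$ for all $\bfx\ne\bfy$, and for each $\bfx$ the average of this ratio over $\bfy\ne\bfx$ is at most $1/q$. If $s>t$, then $P_t(\cC)=0$ \cite{KS}.

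\subsection{$(t,\epsilon)$-disjunct matrices from the two distances}
\begin{theorem}\label{thm:main}
For every $\beta>1$ there are $C,c>0$, depending only on $\beta$, with the following property. If $N>t\ge2$ and $s\ge Cs_0$, then every $(s,\beta t)$-code $\cC$ of size $N$ satisfies $P_t(\cC)\le e^{-cs}$.
\end{theorem}

\emph{Remark:} Nothing is assumed about the length or the weight. Since $s_0\le\sqrt t$, the condition $s\ge C\sqrt t+c^{-1}\ln(1/\epsilon)$ is sufficient for every $N$.

\subsection{Standard estimates}
The function $z\ln(et/z)$ increases on $(0,t]$. Also $\max\{1,\ln t\}\le\ell\le t$, and hence $L\le2\ell$. It follows that
\begin{equation}\label{eq:range}
\max\{1,\tfrac12\ln t\}\le s_0\le\min\{\sqrt t,2\ell\}.
\end{equation}
We use three known facts. Below, $\KL$ denotes relative entropy.

(F1) \cite{H} Let $Z$ be a sum of $t$ samples, with or without replacement, from a population in $[0,\mu]$. If $\avg Z\le1-\gamma$ with $0<\gamma<1$, then $\Pr(Z\ge1)\le((1-\gamma)e^\gamma)^{1/\mu}\le e^{-\gamma^2/(2\mu)}$.

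(F2) \cite[Thm.~6.12]{BLM} Let $B_1,\dots,B_t$ be independent, and let $F=\max_f\sum_jf(B_j)$, where $f$ runs over finitely many functions with values in $[0,\mu]$. Then $F/\mu$ is self-bounding, and for $\delta>0$,
$$\Pr(F\ge\avg F+\delta)\le\exp\Big(-\frac{\delta^2}{\mu(2\avg F+2\delta/3)}\Big).$$

(F3) For a distribution $\nu$ on a finite set, $\ln\avg_\nu e^f=\max_{\nu'}\big(\avg_{\nu'}f-\KL(\nu'\|\nu)\big)$. The maximum is attained at $\nu'\propto e^f\nu$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Define $\delta$ by $1/\beta=1-20\delta$. We prove the theorem with $c=\delta^2/12$ and $C$ sufficiently large in terms of $\delta$. We may assume that $s\le t$. By \eqref{eq:range}, $s$ and $t$ are then as large as we wish, and $s\ge(C/2)\ln t$.

If a word is covered, its relative overlaps with the words of $S$ add up to at least $1$. So (F1) and a union bound give $P_t(\cC)\le Ne^{-200\delta^2s}$. We may therefore also assume that
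\begin{equation}\label{eq:bigN}
\ln N\ge100\delta^2s .
\end{equation}

\subsection{Two reductions}
First we pass to a coordinate set of bounded total weight. Let $\Gamma$ contain each of the $M$ coordinates independently with probability $p$, where $1-(1-p)^w=t^{-2}$. Let $\Omega$ be the set of values of $\Gamma$, with weights $\tau(\omega)=t^2\Pr(\Gamma=\omega)$. The total weight is $t^2$. For functions on $\Omega$ write $\ip fg=\sum_\omega\tau(\omega)f(\omega)g(\omega)$ and $\|f\|^2=\ip ff$.

From now on a word $\bfx$ also stands for the indicator function of $\{\omega:\omega\cap\bfx\ne\emptyset\}$. Then $\|\bfx\|=1$. If $\Gamma$ meets both $\bfx$ and $\bfy$, then either it meets $\bfx\cap\bfy$, or it meets both of the disjoint sets $\bfx\setminus\bfy$ and $\bfy\setminus\bfx$. Since $pw\le t^{-2}(1+t^{-2})$, for $\bfx\ne\bfy$ we get
$$
\ip\bfx\bfy\le t^2\big(p|\bfx\cap\bfy|+t^{-4}\big)\le\frac{|\bfx\cap\bfy|}w+\frac2{t^2}\le\mu,\qquad\text{where }\mu=\frac2s.
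$$
If $\bfy_1,\dots,\bfy_t$ cover $\bfx$, then $\bfx\le\sum_j\bfy_j$ pointwise on $\Omega$, and so $\sum_j\ip\bfx{\bfy_j}\ge1$.

Next we separate the covered words from the covering ones. Let $\cX$ be a random set of $\lfloor N/(2t)\rfloor$ words, and let $\cY=\cC\setminus\cX$. For fixed $S$ and $\bfx\notin S$, we have $\bfx\in\cX$ and $S\subseteq\cY$ with probability at least $\frac1{4t}\cdot\frac12$. Hence we can fix $\cX$ so that at least a fraction $P_t(\cC)/(8t)$ of the $t$-subsets of $\cY$ cover a word of $\cX$.

Put $n_0=\lceil e^{\delta^2/\mu}\rceil$. By \eqref{eq:bigN} and $|\cY|\ge N/2$, the following hold when $C$ is large:
\begin{equation}\label{eq:large}
\begin{gathered}
\mu s_0\le\delta^2/2400,\qquad t\ge3/\delta,\qquad |\cY|\ge n_0^2,\qquad t|\cY|^{-1/2}\le e^{-\delta^2s}\le\delta,\\
\ln n\ge8\quad\text{and}\quad n^{-1/4}\le\mu/\ln n\quad\text{for all }n\ge n_0.
\end{gathered}
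\end{equation}
Let $Y_1,\dots,Y_t$ be independent and uniform on $\cY$. They are distinct with probability at least $1/2$, so
\begin{equation}\label{eq:red}
P_t(\cC)\le16t\,\Pr\Big(\exists\bfx\in\cX:\ \sum_j\ip\bfx{Y_j}\ge1\Big).
\end{equation}
Moreover, $t\,\avg\ip\bfx{Y_1}\le(N-1)/(\beta|\cY|)+2/t\le1-19\delta$ for every $\bfx\in\cX$.

\subsection{Regular distributions}
For a distribution $\nu$ on words, let $\bfu(\nu)=\sum_\bfx\nu(\bfx)\bfx$ be its mean. Since $\cX$ and $\cY$ are disjoint, the mean of a distribution on $\cX$ and the mean of a distribution on $\cY$ always have inner product in $[0,\mu]$.

The next definition says that the mean is short, and that moving it costs entropy.

\begin{definition}
A distribution $\nu$ on words is $\lambda$-regular if $\|\bfu(\nu)\|^2\le2\mu$ and every distribution $\nu'$ on the support of $\nu$ can be written as $\nu'=\nu''+h(\nu^\circ-\nu)$, where $\nu'',\nu^\circ$ are distributions on that support, $0\le h\le1$, and
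$$\|\bfu(\nu'')-\bfu(\nu)\|^2\le\lambda\,\KL(\nu'\|\nu),\qquad \mu h\le\lambda\,\KL(\nu'\|\nu).$$
\end{definition}

Such distributions are found in every large set of words.

\begin{lemma}\label{lem:reg}
Every set of $n\ge n_0$ words carries an $(8\mu/\ln n)$-regular distribution.
\end{lemma}

The proof is in Appendix~\ref{app:reg}. The next lemma lets us replace two random words by their means.

\begin{lemma}\label{lem:mgf}
Let $n_0\le n\le N$, $\lambda=16\mu/\ln n$ and $\theta=6\ln n/\delta$. Let $X\in\cX$ and $Y\in\cY$ be independent, with $\lambda$-regular distributions of means $\bfa$ and $\bfb$. Then
$$\avg\exp\Big(\frac\theta3\big((1-\delta)\ip XY-(1+2\delta)\ip\bfa\bfb\big)\Big)\le e^{\delta\theta/t}.$$
\end{lemma}

The proof is in Appendix~\ref{app:mgf}. Once both sides are short vectors, we can control the maximum over all of them.

\begin{lemma}\label{lem:max}
Let $\cA$ be a set of at most $N$ nonnegative functions on $\Omega$, and let $B_1,\dots,B_t$ be i.i.d.\ nonnegative random functions on $\Omega$. Suppose that $\|B_j\|^2\le2\mu$, and that $\|\bfa\|^2\le2\mu$ and $t\,\avg\ip\bfa{B_1}\le\rho$ for all $\bfa\in\cA$. Then $F=\max_{\bfa\in\cA}\sum_j\ip\bfa{B_j}$ satisfies
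$$(1-2\delta)\,\avg F\le\rho+14\mu s_0/\delta.$$
\end{lemma}

The proof is in Appendix~\ref{app:max}.

\subsection{Completing the proof}
We first decompose the uniform measure on $\cY$. While the remaining measure has at least $|\cY|^{1/2}$ words in its support, apply Lemma~\ref{lem:reg} to that support. Subtract the largest multiple of the resulting distribution that leaves the measure nonnegative. The support shrinks at each step. At the end, the mass left over is at most $|\cY|^{-1/2}$, and the part removed is a combination of $(16\mu/\ln|\cY|)$-regular distributions.

Let the $Y_j$ now be drawn independently from the removed part, normalized. By \eqref{eq:large}, this changes the probability in \eqref{eq:red} by at most $e^{-\delta^2s}$, and we still have
\begin{equation}\label{eq:mean}
t\,\avg\ip\bfx{Y_1}\le1-18\delta\qquad(\bfx\in\cX).
\end{equation}
We draw $Y_j$ by choosing a regular component and then a word from it. Let $B_j$ be the mean of the chosen component, so that $\avg B_j=\avg Y_j$.

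Next we remove the words of $\cX$ one at a time. Suppose that $n\ge n_0$ words remain. Let $X$ have the distribution that Lemma~\ref{lem:reg} gives on them, and let $\bfa_n$ be its mean. As $n\le|\cY|$, Lemma~\ref{lem:mgf} applies to $X$ and each component on $\cY$. Averaging over the components, we find a remaining word $\bfx_n$ for which the variables
$$f_{n,j}=(1-\delta)\ip{\bfx_n}{Y_j}-(1+2\delta)\ip{\bfa_n}{B_j}$$
satisfy $\avg e^{\theta f_{n,j}/3}\le e^{\delta\theta/t}$. They are independent for different $j$, so
\begin{equation}\label{eq:n2}
\Pr\Big(\sum_jf_{n,j}\ge4\delta\Big)\le e^{\delta\theta-4\delta\theta/3}=n^{-2}.
\end{equation}
Remove $\bfx_n$ and continue until fewer than $n_0$ words remain. The vectors $\bfa_n$ and $\bfx_n$ are deterministic.

Let $F=\max_n\sum_j\ip{\bfa_n}{B_j}$. Lemma~\ref{lem:max}, with \eqref{eq:large} and \eqref{eq:mean}, gives $\avg F\le(1-17\delta)/(1-2\delta)\le1-15\delta$. Every term $\ip{\bfa_n}{B_j}$ lies in $[0,\mu]$. So by (F2), $F<1-14\delta$ except with probability $e^{-\delta^2/(3\mu)}$. If this holds and none of the events in \eqref{eq:n2} occurs, then for every removed word
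$$(1-\delta)\sum_j\ip{\bfx_n}{Y_j}<4\delta+(1+2\delta)(1-14\delta)<1-\delta .$$

For each of the words that were not removed, (F1) and \eqref{eq:mean} bound the probability that $\sum_j\ip\bfx{Y_j}\ge1$ by $e^{-162\delta^2/\mu}$. Collecting the terms in \eqref{eq:red},
\begin{align*}
P_t(\cC)&\le16t\Big(e^{-\delta^2s}+e^{-\delta^2/(3\mu)}+\sum_{n\ge n_0}n^{-2}+(n_0-1)e^{-162\delta^2/\mu}\Big)\\
&\le80t\,e^{-\delta^2s/6}\le e^{-\delta^2s/12}.
\end{align*}
The last step uses $s\ge(C/2)\ln t$. \qed

\section{Construction}\label{sec:con}
The minimum distance puts no restriction on a $1/(2s)$ fraction of each word. We use that fraction to give each word one \emph{block} out of about $t$ blocks. A random defective set then covers a constant proportion of the blocks. We add a few special words that lie inside the blocks, and spread them thinly so that they stay far from one another.

\subsection{Balanced codes}
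The rest of each word comes from a standard random code.

\begin{lemma}\label{lem:bal}
Let $g,v,b$ be positive integers with $(ev/(bg))^b\le N^{-2}$. Then there are $N$ subsets of size $v$ of a set of $gv$ points, such that any two share fewer than $b$ points and each point lies in at most $\lceil N/g\rceil$ of them.
\end{lemma}
\begin{proof}
Take $v$ independent random partitions of $\{1,\dots,N\}$ into $g$ classes that are as equal as possible. The points are the classes, and the $i$th subset consists of the classes containing $i$. Two indices share a class in a given partition with probability at most $(\lceil N/g\rceil-1)/(N-1)\le1/g$. So they share at least $b$ classes with probability at most $\binom vbg^{-b}\le N^{-2}$. Now take a union bound over pairs.
\end{proof}

\subsection{Codes with good distances that are not almost disjunct}
\begin{theorem}\label{thm:bad}
Let $\beta\ge1$ and $\Lambda=\ln(200\beta)$, and let $s\ge2$ be an integer.

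{\rm(a)} If $N\ge t^{3/2}$ and $s\le s_0/(1000\Lambda)$, there is an $(s,\beta t)$-code $\cC$ of size $N$ with
$$P_t(\cC)\ge1-12e^{-\ell/(20\Lambda)}>0.99 .$$
Its weight is $w\le4s(\ell+2\ln N/\ln t)$ and its length is at most $9\beta tw$.

{\rm(b)} If $N\ge100\beta t$ and $s\le t/16$, there is an $(s,\beta t)$-code $\cC$ of size $N$ with $P_t(\cC)\ge\frac12(72\beta)^{-2s}$.
\end{theorem}

\begin{proof}
Let $g=\lceil8\beta t\rceil\le9\beta t$. We will choose positive integers $r,b,n$, with $r$ dividing $b$, and put $m=2sr$ and $w=2sb$. They will satisfy
\begin{equation}\label{eq:par}
m\le t/8,\qquad g\le N,\qquad n\le N/(4\beta t),\qquad(2es/g)^b\le N^{-2}.
\end{equation}

Take $g$ disjoint blocks of $b$ coordinates, and divide each block into $b/r$ cells of size $r$. Take $g(w-b)$ further coordinates, and on them the sets of Lemma~\ref{lem:bal} with $v=w-b$. Each of $N-n$ \emph{ordinary} words consists of its own set from the lemma and one block. The blocks are assigned as evenly as possible.

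The $n$ \emph{special} words are random and independent. To form one, choose $m$ distinct blocks uniformly, and then choose one coordinate uniformly from each cell of those blocks. Every word has weight $w$, and the length is $gw$.

\emph{The distances.} Each coordinate lies in at most $\lceil N/g\rceil+n\le(N-1)/(\beta t)$ words. This gives the condition on the average distance. An ordinary word meets any other word in at most $2b=w/s$ coordinates.

Two special words that share $j$ blocks have a binomial overlap with mean $jb/r^2$. For $j\le r^2$, the overlap exceeds $2b$ with probability at most $e^{-b/3}$. Also $\Pr(j\ge r^2)\le\binom m{r^2}(m/g)^{r^2}\le(4es^2/g)^{r^2}$. So we obtain an $(s,\beta t)$-code except with probability at most
\begin{equation}\label{eq:pair}
\binom n2\Big(e^{-b/3}+(4es^2/g)^{r^2}\Big).
\end{equation}

\emph{Covering.} Draw the index set $S$ one element at a time. Each draw is an ordinary word with a new block with probability at least $(N-n-t\lceil N/g\rceil)/N\ge1/2$. Hence the ordinary words of $S$ contain at least $t/4$ blocks, except with probability $e^{-t/8}$. By Markov's inequality, at least $n/2$ special words lie outside $S$, except with probability $2t/N$.

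Fix an $S$ with both properties. The special words outside $S$ are covered by the ordinary words of $S$ independently, each with probability at least
\begin{equation}\label{eq:cov}
\big((t/4-m)/g\big)^m\ge(72\beta)^{-m}.
\end{equation}

\emph{Part} (b). Take $r=n=1$ and $b\ge2\log_2N$. Then \eqref{eq:par} holds and \eqref{eq:pair} vanishes. As $t\ge32$, we have $e^{-t/8}+2t/N\le1/2$. So $\avg P_t(\cC)\ge\frac12(72\beta)^{-2s}$, and some choice of the special word attains this.

\emph{Part} (a). Let $m_0=\ell/(10\Lambda)$. By \eqref{eq:range} we have $s\le m_0/50$, and in particular $\ell\ge1000\Lambda$. Put
$$r=\lfloor m_0/(2s)\rfloor,\qquad n=\lceil(200\beta)^m\rceil,$$
and let $b$ be the least multiple of $r$ that is at least $\ell+4\ln N/\ln t$. Then $50\le m_0/2\le m\le m_0$ and $n\le2e^{\ell/10}$. Since $r\le\ell$, the weight is as claimed.

We check \eqref{eq:par}. Clearly $m\le t/8$. From $8\beta\le e^{\ell/10}$ we get $4\beta n\le N^{1/5}\le N/t$, and this also gives $g\le N$. Finally $2es/g\le t^{-1/2}$, because $s\le\sqrt t$.

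Next, $\ell/t=e^{1-L}$, so
$$4es^2/g\le10^{-5}Le^{-L}\le e^{-L/2},\qquad r\ge m_0/(4s)\ge25\ell/s_0 .$$
Thus $(4es^2/g)^{r^2}\le e^{-300\ell}$. It follows that \eqref{eq:pair} is at most $2e^{\ell/5}(e^{-\ell/3}+e^{-300\ell})<1/2$.

By \eqref{eq:cov} and $\frac n2(72\beta)^{-m}\ge m$, we have
$$\avg\big(1-P_t(\cC)\big)\le e^{-t/8}+2t/N+e^{-m}\le3e^{-m}.$$
So $1-P_t(\cC)\le12e^{-m}$ with probability at least $3/4$. Some outcome is therefore an $(s,\beta t)$-code with this property.
\end{proof}

\subsection{Consequences for the distance method}
Fix $N,t,\epsilon$. Call the pair $(s,q)$ \emph{sufficient} if every $(s,q)$-code of size $N$ is $(t,\epsilon)$-disjunct.

\begin{corollary}\label{cor:s}
Fix $\beta>1$. For $t$ large in terms of $\beta$, $N\ge t^{3/2}$ and $0<\epsilon\le1/2$, the infimum of the $s$ for which $(s,\beta t)$ is sufficient is
$$\Theta\big(\min\{t,\ s_0+\ln(1/\epsilon)\}\big).$$
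The implied constants depend only on $\beta$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} and the condition $s>t$. For the lower bound, note that $s_0$ is large by \eqref{eq:range}. If $s_0\ge\ln(1/\epsilon)$, apply Theorem~\ref{thm:bad}(a) with $s=\lfloor s_0/(1000\Lambda)\rfloor$. Otherwise apply part (b) with $s=\lfloor\min\{t/16,\ln(1/\epsilon)/(4\Lambda)\}\rfloor$, which gives $P_t(\cC)\ge\sqrt\epsilon/2>\epsilon$.
\end{proof}

Call a code of size $N$ \emph{certified} if it is an $(s,q)$-code for some sufficient pair with $q\ge t$. The restriction $q\ge t$ says that $t(w-D/2)\le w$, which the criteria of \cite{M11,M16} also require. We allow every such $q$.

\begin{corollary}\label{cor:M}
For large $t$, $N\ge t^{3/2}$ and $1/t\le\epsilon\le1/2$, the least length of a certified code is $\Theta(ts_0\ln N/\ln t)$, with absolute implied constants.
\end{corollary}
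\begin{proof}
By Theorem~\ref{thm:main} and \eqref{eq:range}, the pair $(s,2t)$ is sufficient for some integer $s=O(s_0)=O(\sqrt t)$. Apply Lemma~\ref{lem:bal} with $g=2t$, $b=\lceil7\ln N/\ln t\rceil$ and $v=sb$. This is allowed, since $es/g\le t^{-1/3}$. The result is an $(s,2t)$-code of length $2tsb$, which proves the upper bound.

Conversely, take a certified code with $q=\beta t$, and let $k=w-d/2$ and $y=M/w$. The claimed bound is $O(N)$, since $t\le N^{2/3}$ and $s_0\le2\ln N$. So we may assume that $M<N/2$, which forces $k\ge1$. We may take $s=w/k>1$, because increasing $s$ preserves sufficiency. Theorem~\ref{thm:bad}(a) gives $\lceil s\rceil>s_0/(1000\Lambda)$, so $s\ge s_0/(2000\Lambda)$.

The Cauchy--Schwarz inequality, applied to the row weights, gives $w+(N-1)w/q\ge Nw^2/M$. Hence $y\ge\min\{N,q\}/2$, and so $y\ge\beta t/2$. No set of $k+1$ coordinates lies in two words, so $N\le\binom M{k+1}/\binom w{k+1}\le(ey)^{2k}$. Therefore
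\begin{equation}\label{eq:pack}
M=ysk\ge\frac{ys\ln N}{2\ln(ey)}\ge\frac{\beta ts\ln N}{4\ln(e\beta t/2)}.
\end{equation}
It remains to note that $\beta/(\Lambda\ln(e\beta t/2))=\Omega(1/\ln t)$, uniformly for $\beta\ge1$.
\end{proof}

\emph{Remark:} For fixed $\beta$ and $\ln N\ge t\ln t$, the codes of Theorem~\ref{thm:bad}(a) have length $O(ts\ln N/\ln t)$. This is within a constant factor of the packing bound \eqref{eq:pack}. So in this range even codes of order-optimal length can fail.

\subsection{Linear outer codes}
The explicit matrices of \cite{M11,M16} come from a linear $q$-ary code, by replacing each symbol with a unit vector of length $q$ as in \cite{KS}. Linearity is extra information, and it removes the obstruction above.

\begin{proposition}\label{prop:lin}
Let $\cC$ be obtained in this way from a linear $[n,k]$ code over ${\mathbb F}_q$ whose nonzero words have at most $n/s$ zeros, where $s>1$. If $q\ge4t$, then $P_t(\cC)\le N2^{-sk/2}$, where $N=q^k$.
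\end{proposition}
\begin{proof}
By translation, it is enough to bound by $2^{-sk/2}$ the probability that the zeros of $t$ distinct random nonzero words $\bfy_1,\dots,\bfy_t$ include every coordinate. Regard the coordinates as linear functionals on the code. A proper subspace of the dual space contains at most $n/s$ of them.

Suppose that some proper subspaces contain all the coordinates between them. Repeatedly replace two whose dimensions add up to less than $k$ by their sum. At least $s>1$ subspaces remain, and any two of their dimensions add up to at least $k$. So the original dimensions add up to at least $h=\lceil sk/2\rceil$.

Now start from $V_1=\dots=V_t=\{0\}$. At each step take the first coordinate outside $\bigcup_jV_j$, choose $j$ such that $\bfy_j$ vanishes there, and adjoin the coordinate to $V_j$. Each $V_j$ vanishes on $\bfy_j$ and so stays proper. If the zeros include every coordinate, the process lasts at least $h$ steps.

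The first $h$ choices of $j$ determine the subspaces at that time, and there are $t^h$ such sequences. Given the earlier words, $\bfy_j$ is uniform on at least $N/2$ words. So a given nonzero $V_j$ vanishes on it with probability at most $2q^{-\dim V_j}$. The total probability is at most $t^h(2/q)^h\le2^{-sk/2}$.
\end{proof}

Take $t$ large, a prime power $q\in[4t,8t]$, and $s=4\log_2q$. The codes of \cite{PR} have length $O(s\ln N/\ln(q/s))=O(\ln N)$; see \cite[Prop.~4]{M16}. So when $N$ is a power of $q$, they give $O(t\ln N)$ tests with error probability at most $1/N$.

\section{Conclusion}
When the average overlap is at most $1/(\beta t)$ for a constant $\beta>1$, we have found the order of the overlap bound that forces a code to be almost disjunct, for large $t$ and all $N\ge t^{3/2}$. The loss from the union bound in the earlier criteria can be reduced from $\ln N$ to $s_0\le\sqrt t$, and no further.

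We have not optimized the constants. We have also not determined the threshold when $\beta$ grows with $t$, or when $\beta\le1$. In the last case the overlaps can add up to more than the weight on average, so an argument would have to use the fact that they intersect one another.

\appendix
\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}
Let $\kappa=\ln n/(4\mu)$, and write $|\nu|^2=\sum_\bfx\nu(\bfx)^2$. Among distributions on the given $n$ words, let $\nu$ maximize
$$G(\nu)=\kappa\sum_{\bfx\ne\bfx'}\nu(\bfx)\nu(\bfx')\ip\bfx{\bfx'}+H(\nu)=\kappa\big(\|\bfu(\nu)\|^2-|\nu|^2\big)+H(\nu),$$
where $H$ is the entropy. The entropy has infinite slope at the boundary of the simplex, so $\nu$ has full support. Stationarity gives $\nu(\bfx)\propto e^{g(\bfx)}$, where
$$g(\bfx)=2\kappa\sum_{\bfx'\ne\bfx}\nu(\bfx')\ip\bfx{\bfx'}\in[0,\tfrac12\ln n].$$
Hence $\nu(\bfx)\le n^{-1/2}$ for all $\bfx$, and $\|\bfu(\nu)\|^2\le\mu+n^{-1/2}\le2\mu$. For any distribution $\nu''$ on these words, the first-order terms of $G(\nu'')-G(\nu)$ cancel. What remains is
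\begin{equation}\label{eq:opt}
\kappa\big(\|\bfu(\nu'')-\bfu(\nu)\|^2-|\nu''-\nu|^2\big)-\KL(\nu''\|\nu)\le0 .
\end{equation}

Given $\nu'$, let $\Delta=\KL(\nu'\|\nu)$. Call a word heavy if $\nu'(\bfx)>n^{-1/4}$, and light otherwise. Let $h$ be the $\nu'$-mass of the heavy words, and let $\nu^\circ$ be $\nu'$ conditioned on them (or $\nu$, if $h=0$). Put $\nu''=\nu'-h\nu^\circ+h\nu$ and $\Delta''=\KL(\nu''\|\nu)$.

On heavy words $\nu'/\nu\ge n^{1/4}$. So by convexity of relative entropy,
$$\Delta''\le\sum_{\bfx\text{ light}}\nu'(\bfx)\ln\frac{\nu'(\bfx)}{\nu(\bfx)}-(1-h)\ln(1-h)\le\Delta-\frac h4\ln n+h .$$
As $\ln n\ge8$, this gives $\Delta''\le\Delta$ and $h\le8\Delta/\ln n$.

Both $\nu$ and $\nu''$ are bounded by $2n^{-1/4}$. The inequality $z\ln(z/z')-z+z'\ge(z-z')^2/(2\max\{z,z'\})$ therefore gives $|\nu''-\nu|^2\le4n^{-1/4}\Delta''$. By \eqref{eq:opt} and \eqref{eq:large},
$$\|\bfu(\nu'')-\bfu(\nu)\|^2\le\Big(\frac{4\mu}{\ln n}+4n^{-1/4}\Big)\Delta''\le\frac{8\mu}{\ln n}\Delta .\qed$$

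\section{Proof of Lemma \ref{lem:mgf}}\label{app:mgf}
The expression $(1-\delta)\ip XY-(1+2\delta)\ip\bfa\bfb$ is the sum of
\begin{gather*}
U=\ip X\bfb-(1+\delta)\ip\bfa\bfb,\qquad V=\ip\bfa Y-(1+\delta)\ip\bfa\bfb,\\
W=\ip{X-\bfa}{Y-\bfb}-\delta\ip XY.
\end{gather*}
By H\"older's inequality, it is enough to show that each of $\ln\avg e^{\theta U}$, $\ln\avg e^{\theta V}$ and $\ln\avg e^{\theta W}$ is at most $\delta\theta/t=6\ln n/t$.

Let $\nu_1,\nu_2$ be the distributions of $X,Y$. Take distributions $\nu_1',\nu_2'$ on their supports, with means $\bfa',\bfb'$, and let $\Delta_i=\KL(\nu_i'\|\nu_i)$. Regularity gives $\bfa'=\bfa''+h_1(\bfa^\circ-\bfa)$ and $\bfb'=\bfb''+h_2(\bfb^\circ-\bfb)$, where the new vectors are the means of the distributions in the definition. Using $\mu h_1\le\sqrt{\mu\cdot\mu h_1}$, we get
\begin{equation}\label{eq:lin}
\ip{\bfa'-\bfa}\bfb\le\sqrt{2\mu\lambda\Delta_1}+\mu h_1\le\sqrt{6\mu\lambda\Delta_1}.
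\end{equation}
Similarly,
\begin{align}
\ip{\bfa'-\bfa}{\bfb'-\bfb}&=\ip{\bfa''-\bfa}{\bfb''-\bfb}+h_2\ip{\bfa''-\bfa}{\bfb^\circ-\bfb}+h_1\ip{\bfa^\circ-\bfa}{\bfb'-\bfb}\notag\\
&\le\tfrac12\lambda(\Delta_1+\Delta_2)+2\mu(h_1+h_2)\le3\lambda(\Delta_1+\Delta_2).\label{eq:bil}
\end{align}

\emph{The terms $U$ and $V$.} By symmetry we treat only $U$. Let $Z=\theta\ip X\bfb\ge0$ and $z=\avg Z$, so that $\theta U=Z-(1+\delta)z$. By (F3) and \eqref{eq:lin}, for all $\phi\ge0$,
$$\ln\avg e^{\phi(Z-z)}\le\frac{\phi^2\sigma^2}2,\qquad\text{where }\sigma^2=3\mu\lambda\theta^2=\frac{1728\mu^2\ln n}{\delta^2}.$$
In particular $\ln\avg e^{\theta U}\le\sigma^2/2-\delta z$. If $\ln n\ge t$, then $s_0^2=t$, and \eqref{eq:large} gives $\sigma^2/2\le6\ln n/t$, as required. We are also done if $z\ge\sigma^2/(2\delta)$.

So suppose that $\ln n<t$ and $z<\sigma^2/(2\delta)$. Then $\ln n\le\ell$, and \eqref{eq:large} gives
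$$\frac{\delta^2}{8\sigma^2}\ge\frac{s_0^2}{\ln n}\ge\ln\frac{et}{\ln n}\ge1 .$$
Hence $z\le\delta/2$, and $\phi=\delta/(2\sigma^2)$ is at least $1$. We have $e^Z\le1+(1+\delta)Z$ when $Z\le\delta$, and $e^Z\le2e^{\phi(Z-\delta)}$ otherwise. Therefore
$$\avg e^Z\le1+(1+\delta)z+2e^{-\delta^2/(8\sigma^2)}\le1+(1+\delta)z+\frac{2\ln n}{et}.$$
Taking logarithms gives $\ln\avg e^{\theta U}\le6\ln n/t$.

\emph{The term $W$.} Let $\pi\propto e^{\theta W}(\nu_1\times\nu_2)$ and $\Delta=\KL(\pi\|\nu_1\times\nu_2)$. By (F3),
\begin{equation}\label{eq:gibbs}
\ln\avg e^{\theta W}=\theta\,\avg_\pi W-\Delta .
\end{equation}
Now draw $(X,Y)$ from $\pi$. Form a random set $T\subseteq\Omega$ by including each $\omega$ with $X(\omega)=Y(\omega)=1$ independently, with probability $\gamma_\omega=1-e^{-\theta(1-\delta)\tau(\omega)}\le\theta\tau(\omega)$. Then
$$\Pr(T\mid X=\bfx,Y=\bfy)=e^{-\theta(1-\delta)\ip\bfx\bfy}\prod_{\omega\in T}\frac{\gamma_\omega}{1-\gamma_\omega}\,\bfx(\omega)\bfy(\omega).$$
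The first factor cancels the only factor of $\pi$ that involves both $\bfx$ and $\bfy$. Thus $X$ and $Y$ are independent given $T$.

Apply \eqref{eq:bil} to their conditional distributions and average over $T$. By the chain rule for relative entropy,
$$\avg_\pi\ip{X-\bfa}{Y-\bfb}\le3\lambda\big(\Delta+I(T;X,Y)\big).$$
The mutual information is at most the mean relative entropy of the conditional law of $T$ with respect to any fixed law. Take the law that includes each $\omega$ independently with probability $\gamma_\omega t^{-4}$. A point with $X(\omega)Y(\omega)=1$ contributes at most $4\gamma_\omega\ln t$. Any other point contributes $-\ln(1-\gamma_\omega t^{-4})\le2\gamma_\omega t^{-4}$. Since $\Omega$ has total weight $t^2$,
$$I(T;X,Y)\le4\theta\ln t\;\avg_\pi\ip XY+2\theta/t^2 .$$
By \eqref{eq:range} and \eqref{eq:large}, $12\lambda\theta\ln t=1152\mu\ln t/\delta\le\delta$. In particular $3\lambda\theta\le1$. It follows that $\avg_\pi W\le3\lambda\Delta+2/t^2$. So \eqref{eq:gibbs} is at most $2\theta/t^2\le\delta\theta/t$. \qed

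\section{Proof of Lemma \ref{lem:max}}\label{app:max}
Let $\xi_1,\dots,\xi_t$ be independent random signs. By symmetrization,
$$\avg F\le\rho+2\,\avg\max_\bfa\sum_j\xi_j\ip\bfa{B_j}.$$
Fix the $B_j$. It is enough to prove that
\begin{equation}\label{eq:rad}
\avg_\xi\max_\bfa\sum_j\xi_j\ip\bfa{B_j}\le\delta F+7\mu s_0/\delta .
\end{equation}
If $\ell=t$, the left side is at most $\sqrt{2\mu}\;\avg_\xi\|\sum_j\xi_jB_j\|\le2\mu\sqrt t=2\mu s_0$. So assume that $\ell=\ln N$.

Let $K=\lceil2L/\delta^2\rceil\le3L/\delta^2$. For each $\omega$, let $J(\omega)$ consist of the indices of the $\min\{K,t\}$ largest values $B_j(\omega)$. Write $B_j=B_j^++B_j^-$, where $B_j^+(\omega)=B_j(\omega)\mathbf 1\{j\in J(\omega)\}$.

For the large values, the Cauchy--Schwarz inequality gives
$$\sum_j\ip\bfa{B_j^+}^2\le\sum_j\|B_j\|^2\,\|\bfa\,\mathbf 1\{j\in J(\cdot)\}\|^2\le4K\mu^2 .$$
The usual bound on the maximum of $N$ subgaussian variables then yields
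$$\avg_\xi\max_\bfa\sum_j\xi_j\ip\bfa{B_j^+}\le\mu\sqrt{8K\ln N}\le5\mu s_0/\delta .$$

For the small values, define the functions $Z=\sum_jB_j$, $R=\sum_j\xi_jB_j^-$ and $v=\sum_j(B_j^-)^2$ on $\Omega$. Pointwise we have $B_j^-\le Z/K$, and so $v\le Z^2/K$. At a point where $v>0$, Hoeffding's inequality gives
$$\avg_\xi(R-\delta Z)_+^2\le\int_0^\infty2u\,e^{-(\delta Z+u)^2/(2v)}\,du\le2v\,e^{-\delta^2K/2}\le\frac{2v\ell}{et}.$$
The same bound is trivial where $v=0$. As $\sum_\omega\tau(\omega)v(\omega)\le2t\mu$, we get $\avg_\xi\|(R-\delta Z)_+\|^2\le2\mu\ell$. Finally, since $\bfa\ge0$,
$$\ip\bfa R\le\delta\ip\bfa Z+\|\bfa\|\,\|(R-\delta Z)_+\| .$$
So $\avg_\xi\max_\bfa\ip\bfa R\le\delta F+2\mu\sqrt\ell$. Adding the two parts proves \eqref{eq:rad}. \qed

\end{document}
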